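\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bsgamma}{\boldsymbol{\gamma}}
\newcommand{\bsalpha}{\boldsymbol{\alpha}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\title{\LARGE \bf
A Multi-population Mean Field Game of Carbon Emissions:\\
Short Proof of Existence and Uniqueness for Given Positive Taxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we revisit the linear-quadratic mean field game of Dayan{\i}kl{\i} and Lauri\`ere, in which several populations of electricity producers interact on a network and pay carbon taxes. Their main theorem says that, for given positive taxes and a short enough time horizon, the producers have a unique Nash equilibrium. We give a short proof that works for every finite horizon, in the usual setting of square-integrable initial states and controls. Splitting each control into a constant and a centered remainder turns the equilibrium condition into an invertible linear system with one unknown per population. The proof needs no adjoint process, Riccati equation or contraction estimate. We then write the equilibrium in closed form and recover its forward-backward characterizations.
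\end{abstract}

\section{Introduction}
\label{sec:intro}

Mean field games (MFGs) describe Nash equilibria among many small players, each of whom reacts to the distribution of the others~\cite{LL,HMC}. The theory extends to several populations~\cite{CD}. Equilibria are usually found by solving a forward-backward system, and the length of the time horizon matters. Uniqueness can be lost on long horizons when players gain by imitating each other~\cite{BF}, and a linear-quadratic MFG in dimension greater than one may have no equilibrium~\cite{BSYY}.

One application is the regulation of carbon emissions. A single population of taxed electricity producers is studied in~\cite{CDL}. Dayan{\i}kl{\i} and Lauri\`ere~\cite{DL} consider a network of such populations of minor players, each with a regulator as its major player. Their main result~\cite[Theorem 3.4]{DL} is that, for any positive taxes, there is $T_0>0$ such that the producers have a unique equilibrium whenever the horizon satisfies $T<T_0$. The proof has three stages. A stochastic maximum principle gives a forward-backward stochastic differential equation (FBSDE). An affine ansatz reduces it to a forward-backward ordinary differential equation (FBODE) containing a Riccati equation. Two Gr\"onwall estimates then give a contraction on a space of paths when $T$ is small. We know of no other proof of this theorem.

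In this work, we replace all three stages by one identity. A producer's cost is, up to a constant, a quadratic function of her expected terminal production plus a functional of the rest of her control. The second term does not involve the other players and has a unique minimizer. What remains is a static problem with one real variable per population.

The ingredients are classical. Separating means from fluctuations is standard in linear-quadratic mean field control~\cite{Yong}. Games coupled only at the terminal time are reduced to an equation for a terminal quantity in~\cite[Section 3.3]{BF} and~\cite{GM}. The closest work of this kind is the graphon flocking example of Lacker and Soret~\cite{LS}, who compute the best response from a quadratic value function and then solve an equation for the weighted terminal means. Our argument reaches the equation for the means without computing the best response. That equation is the one for the Friedkin--Johnsen opinion model~\cite{FJ}, in the game form studied by Bindel, Kleinberg and Oren~\cite{BKO}, and it is solvable by the usual diagonal dominance argument~\cite{Taussky}.

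The paper makes three contributions. First, we give a short and self-contained proof of~\cite[Theorem 3.4]{DL}. Second, this proof removes the restriction on $T$ and, since it makes no ansatz, gives uniqueness directly among all admissible controls. Last, we obtain the equilibrium in closed form and recover the other theoretical results of~\cite{DL}, without their solvability and invertibility hypotheses.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:theory} states the results, whose proofs are in the appendix. Section~\ref{sec:algo} explains how to compute the equilibrium, and Section~\ref{sec:conclusion} concludes.

\section{Model}
\label{sec:model}

\subsection{Minor Players}

We follow~\cite[Section III-A]{DL}. There are $M$ populations and a horizon $T>0$. The connection matrix $\bG\in\RR^{M\times M}$ has nonnegative entries and need not be symmetric. We write $r^i=\sum_j\bG_{i,j}$ for its row sums and $\bL$ for its Laplacian:
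\[
(\bL v)^i=\sum_{j=1}^M\bG_{i,j}(v^i-v^j),\qquad v\in\RR^M.
\]

The representative producer of population $i$ has a filtration $(\mathcal F^i_t)$, a Brownian motion $W^i$ for this filtration, and a square-integrable $\mathcal F^i_0$-measurable initial state $x_0^i$ with mean $\bar x_0^i$. Her control $\alpha^i$, the rate at which she uses nonrenewable energy, belongs to the Hilbert space $\cH^i$ of real progressively measurable processes with
\[
\|\alpha^i\|^2=\EE\int_0^T(\alpha^i_t)^2dt<\infty .
\]
Controls that agree $dt\otimes d\mathbb P$-almost everywhere are identified. These customary integrability conventions are left implicit in~\cite{DL}. Her cumulative production satisfies
\begin{equation}
\label{eq:state}
dX^i_t=\eta^i\alpha^i_t\,dt+\sigma^i dW^i_t,\qquad X^i_0=x^i_0,
\end{equation}
where $\eta^i>0$ and $\sigma^i\in\RR$.

A profile $\bsalpha=(\alpha^i)_i$ generates the mean field $\bar X_t=(\EE[X^i_t])_i$, $\bar\alpha_t=(\EE[\alpha^i_t])_i$. Facing a mean field $(\bar X,\bar\alpha)$ and a tax $\gamma^i$, the producer pays
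\begin{equation}
\label{eq:cost}
\begin{aligned}
&J^i(\alpha^i;\bar X,\bar\alpha,\gamma^i)\\
&\quad=\gamma^i\|\alpha^i\|^2+\int_0^T\sum_{j}\bG_{i,j}(\bar\alpha^j_t)^2dt\\
&\qquad+\EE\Big[\kappa^i\sum_{j}\bG_{i,j}(X^i_T-\bar X^j_T)^2-\delta^iX^i_T\Big],
\end{aligned}
\end{equation}
where $\kappa^i,\delta^i>0$.

\begin{definition}
\label{def:eq}
For given taxes $\bsgamma=(\gamma^i)_i$, a profile $\hat\bsalpha$ is a \emph{mean field Nash equilibrium} if each $\hat\alpha^i$ minimizes $J^i(\,\cdot\,;\bar X,\bar\alpha,\gamma^i)$ over $\cH^i$, where $(\bar X,\bar\alpha)$ is generated by $\hat\bsalpha$ and is held fixed in the minimization.
\end{definition}

\subsection{Major Players}

The regulator of population $i$ chooses a constant $\gamma^i\in\RR$. Taking $\bsalpha$ and the other taxes as given, she minimizes
\begin{equation}
\label{eq:majorcost}
\begin{aligned}
&\kappa_cJ^i(\alpha^i;\bar X,\bar\alpha,\gamma^i)-\gamma^i\|\alpha^i\|^2\\
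&\qquad+\sum_j\bG_{i,j}(\gamma^i-\gamma^j)^2+\kappa_g(\gamma^i)^2,
\end{aligned}
\end{equation}
where $\kappa_c,\kappa_g>0$. This cost appears only in Proposition~\ref{prop:major}.

\section{Theoretical Analysis}
\label{sec:theory}

We begin with the main result, which is~\cite[Theorem 3.4]{DL} with $T_0=\infty$.

\begin{theorem}
\label{thm:main}
Let $T>0$ be arbitrary and let $\gamma^i>0$ for all $i$. Then the minor players have exactly one mean field Nash equilibrium. With $\theta^i=T(\eta^i)^2/\gamma^i$, its vector of terminal means $m=\bar X_T$ is the unique solution of
\begin{equation}
\label{eq:linear}
m^i+\theta^i\kappa^i(\bL m)^i=\bar x^i_0+\tfrac12\theta^i\delta^i,\quad 1\le i\le M.
\end{equation}
\end{theorem}

The proof consists of expanding the squares in~\eqref{eq:cost}, applying the Riesz representation theorem, and looking at the largest coordinate of a vector. It uses none of the propositions below.

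Next, we identify the equilibrium and recover the characterization in~\cite[Theorem 3.1]{DL}. With $m$ given by~\eqref{eq:linear}, set
\begin{gather*}
a^i=\frac{m^i-\bar x^i_0}{\eta^iT},\qquad
h^i_t=\gamma^i+\kappa^ir^i(\eta^i)^2(T-t),\\
N^i_t=\frac{x^i_0-\bar x^i_0}{h^i_0}+\int_0^t\frac{\sigma^i}{h^i_s}\,dW^i_s .
\end{gather*}

\begin{proposition}
\label{prop:fbsde}
Under the assumptions of Theorem~\ref{thm:main}, the equilibrium controls and states are
\begin{equation}
\label{eq:explicit}
\begin{aligned}
\hat\alpha^i_t&=a^i-\kappa^ir^i\eta^iN^i_t,\\
\hat X^i_t&=\bar x^i_0+\eta^ia^it+h^i_tN^i_t .
\end{aligned}
\end{equation}
Moreover, a profile $\bsalpha$ is an equilibrium if and only if $\alpha^i=-\eta^iY^i/(2\gamma^i)$ for all $i$, where $(X^i,Y^i,Z^i)_i$ is an adapted solution, with $Y^i_0\in L^2$ and $Z^i\in\cH^i$, of
\begin{equation}
\label{eq:fbsde}
\begin{aligned}
dX^i_t&=-\frac{(\eta^i)^2}{2\gamma^i}Y^i_t\,dt+\sigma^idW^i_t,\quad X^i_0=x^i_0,\\
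dY^i_t&=Z^i_t\,dW^i_t,\\
Y^i_T&=-\delta^i+2\kappa^i\sum_j\bG_{i,j}\big(X^i_T-\EE[X^j_T]\big).
\end{aligned}
\end{equation}
\end{proposition}

Since uniqueness is already known, the proof is a direct verification.

The FBODE system of~\cite[Proposition 3.2]{DL} is shown there to be solvable for small $T$. It too reduces to~\eqref{eq:linear}. To write it compactly, put $c^i=(\eta^i)^2/(2\gamma^i)$ and $p^i_t=A^i_t+B^i_t(\bL\bar X_t)^i$.

\begin{proposition}
\label{prop:fbode}
Under the assumptions of Theorem~\ref{thm:main}, the system
\begin{equation}
\label{eq:fbode}
\begin{aligned}
\dot A^i_t&=B^i_t\Big(r^ic^iA^i_t-\sum_j\bG_{i,j}c^jp^j_t\Big),& A^i_T&=-\delta^i,\\
\dot B^i_t&=r^ic^i(B^i_t)^2,& B^i_T&=2\kappa^i,\\
\dot{\bar X}^i_t&=-c^ip^i_t,& \bar X^i_0&=\bar x^i_0,
\end{aligned}
\end{equation}
has a unique solution $(A,B,\bar X)$ on $[0,T]$, and
\begin{equation}
\label{eq:feedback}
\hat\alpha^i_t=-\frac{\eta^i}{2\gamma^i}\Big(A^i_t+B^i_t\sum_j\bG_{i,j}(\hat X^i_t-\bar X^j_t)\Big).
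\end{equation}
\end{proposition}

The reason is that, given the last two equations, the first one says exactly that $p$ is constant in time.

We end with the regulators. The following is~\cite[Theorem 3.5]{DL}, whose invertibility hypothesis always holds.

\begin{proposition}
\label{prop:major}
Fix the minor players' profile $\bsalpha$ and let $\tau^i=(\kappa_c-1)\|\alpha^i\|^2$. The best response of regulator $i$ to the other taxes is
\[
\gamma^{i*}=\frac{\sum_{j\ne i}\bG_{i,j}\gamma^j-\tau^i/2}{\kappa_g+\sum_{j\ne i}\bG_{i,j}} .
\]
The matrix $\kappa_gI+\bL$ is invertible, and the regulators' unique Nash equilibrium in $\RR^M$ is $\hat\bsgamma=-\frac12(\kappa_gI+\bL)^{-1}\tau$.
\end{proposition}

\section{Algorithm and Example}
\label{sec:algo}

\subsection{Algorithm}

For given positive taxes, one solves the $M\times M$ system~\eqref{eq:linear} and substitutes the result into~\eqref{eq:explicit}. The mean controls are the constants $a^i$, so mean production is affine in time. This replaces the time discretization and the inner fixed point iteration of~\cite[Algorithm 1]{DL}.

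\subsection{Example}

As in~\cite[Section IV-B]{DL}, take $M=3$, $\bar x_0=(25,20,15)$, $\eta^i=1$ and $\kappa^i=0.1$. We choose $\gamma^i=\delta^i=1$. The vector $(1,0,-1)$ is an eigenvector of $\bL$ for both unit-weight networks used there. Its eigenvalue is $\ell=1$ for the path $1$--$2$--$3$ and $\ell=3$ for the complete graph. Hence, for every $T>0$,
\[
m=\Big(20+\frac T2\Big)(1,1,1)+\frac{50}{10+\ell T}\,(1,0,-1).
\]
At $T=10$, this is $(27.5,25,22.5)$ for the path and $(26.25,25,23.75)$ for the complete graph.

\section{Conclusions and Future Work}
\label{sec:conclusion}

\subsection{Conclusions}

For given positive taxes, the producers' game of~\cite{DL} separates into $M$ uncoupled least squares problems and one diagonally dominant linear system. Each has exactly one solution on every finite horizon, and therefore so does the game.

\subsection{Future Work}

Theorem~\ref{thm:main} fixes the taxes and Proposition~\ref{prop:major} fixes the producers' controls, as do the corresponding theorems of~\cite{DL}. We do not address existence or uniqueness of a simultaneous equilibrium of producers and regulators. For positive taxes, \eqref{eq:linear} and~\eqref{eq:explicit} make $\tau$ an explicit function of $\bsgamma$, so that question becomes one about $M$ scalar equations. Another direction is to constrain the controls to be nonnegative. The two parts of a control can then no longer be chosen independently, and a different argument is needed.

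\appendix

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Step 1: The cost splits.}
Fix a population $i$, whose superscript we omit, and a mean field $(\bar X,\bar\alpha)$. Let $S\beta=\eta\int_0^T\beta_t\,dt$. By the Cauchy--Schwarz inequality, $S:\cH\to L^2$ is bounded, so $\cH_0=\{\beta\in\cH:\EE[S\beta]=0\}$ is closed. Controls correspond bijectively to pairs $(z,\beta)\in\RR\times\cH_0$ through
\[
\alpha_t=\frac{z-\bar x_0}{\eta T}+\beta_t .
\]
By~\eqref{eq:state}, $X_T=z+\xi+S\beta$, where $\xi=x_0-\bar x_0+\sigma W_T$. Both $\xi$ and $S\beta$ have mean zero. Hence $z=\EE[X_T]$, and the cross terms between the constant and centered parts vanish in~\eqref{eq:cost}. This gives $J=Q(z)+V(\beta)+C$, where
\begin{align*}
Q(z)&=\frac{(z-\bar x_0)^2}{\theta}-\delta z+\kappa\sum_j\bG_{i,j}(z-\bar X^j_T)^2,\\
V(\beta)&=\gamma\|\beta\|^2+\kappa r\,\EE[(\xi+S\beta)^2],
\end{align*}
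and the constant $C$ is the term of~\eqref{eq:cost} that contains $\bar\alpha$.

\smallskip
\noindent\textbf{Step 2: Each part has one minimizer.}
The formula $\|\beta\|_*^2=\gamma\|\beta\|^2+\kappa r\,\EE[(S\beta)^2]$ defines an equivalent Hilbert norm on $\cH_0$. By the Riesz representation theorem, there is $\hat\beta\in\cH_0$ with $\langle\hat\beta,\beta\rangle_*=-\kappa r\,\EE[\xi S\beta]$ for all $\beta\in\cH_0$. Then $V(\beta)$ equals $\|\beta-\hat\beta\|_*^2$ plus a constant. So $\hat\beta$ is the only minimizer of $V$, and it does not depend on the mean field. The strictly convex quadratic $Q$ is minimized exactly when $Q'(z)=0$, that is, when
\[
z+\theta\kappa\sum_j\bG_{i,j}(z-\bar X^j_T)=\bar x_0+\tfrac12\theta\delta .
\]
A profile $(z^i,\beta^i)_i$ generates the terminal means $\bar X^j_T=z^j$. It is therefore an equilibrium if and only if $\beta^i=\hat\beta^i$ for all $i$ and $(z^i)_i$ solves~\eqref{eq:linear}.

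\smallskip
\noindent\textbf{Step 3: The linear system is invertible.}
Let $\lambda^i\ge0$ and suppose that $v^i+\lambda^i(\bL v)^i=0$ for all $i$. At an index $i$ where $v^i$ is largest, $(\bL v)^i\ge0$, and hence $v^i\le0$. The same applies to $-v$, so $v=0$. With $\lambda^i=\theta^i\kappa^i$, this shows that the square system~\eqref{eq:linear} has exactly one solution. By Step~2, there is exactly one equilibrium.
\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:fbsde}}

We again omit the superscript $i$ where possible.

\smallskip
\noindent\textbf{Step 1: Any solution of~\eqref{eq:fbsde} gives an equilibrium.}
The control $\alpha=-\eta Y/(2\gamma)$ belongs to $\cH$ and has state $X$. Fix the mean field generated by these controls. For $u\in\cH$, expanding~\eqref{eq:cost} and using the terminal condition gives
\begin{align*}
J(\alpha+u)-J(\alpha)={}&\EE\int_0^T(2\gamma\alpha_t+\eta Y_T)u_t\,dt\\
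&+\gamma\|u\|^2+\kappa r\,\EE[(Su)^2].
\end{align*}
Since $Y$ is a square-integrable martingale, $\EE[Y_Tu_t]=\EE[Y_tu_t]$ for almost every $t$. The first term is therefore zero, and $\alpha$ is optimal.

\smallskip
\noindent\textbf{Step 2: An explicit solution.}
Define $\hat\alpha$ and $X=\hat X$ by~\eqref{eq:explicit}, and put
\[
Y_t=-\frac{2\gamma}{\eta}\hat\alpha_t=-\frac{2\gamma a}{\eta}+2\gamma\kappa rN_t,
\qquad Z_t=\frac{2\gamma\kappa r\sigma}{h_t}.
\]
Then $X_0=x_0$, $Y_0\in L^2$, $Z\in\cH$ and $dY_t=Z_t\,dW_t$. Since $\dot h_t=-\kappa r\eta^2$, the product rule gives $dX_t=\eta\hat\alpha_t\,dt+\sigma\,dW_t$, which is the forward equation. Next, $X_T=m^i+\gamma N_T$ has mean $m^i$, and~\eqref{eq:linear} reads $2\gamma a/\eta=\delta-2\kappa(\bL m)^i$. Thus
\begin{align*}
Y_T&=-\delta+2\kappa(\bL m)^i+2\kappa r(X_T-m^i)\\
&=-\delta+2\kappa\sum_j\bG_{i,j}(X_T-m^j),
\end{align*}
and~\eqref{eq:fbsde} holds. By Step~1, $\hat\bsalpha$ is an equilibrium, and by Theorem~\ref{thm:main} it is the only one. In particular, every equilibrium comes from a solution of~\eqref{eq:fbsde}.
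\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:fbode}}

The function $B^i_t=2\kappa^i\gamma^i/h^i_t$ solves the second equation of~\eqref{eq:fbode}. It is the only solution because the right-hand side is locally Lipschitz. We may thus take $(p,\bar X)$ as unknowns in place of $(A,\bar X)$. Differentiating the definition of $p^i$ and using the last two equations, we obtain
\begin{align*}
\dot p^i_t={}&\dot A^i_t+r^ic^i(B^i_t)^2(\bL\bar X_t)^i\\
&-B^i_t\Big(r^ic^ip^i_t-\sum_j\bG_{i,j}c^jp^j_t\Big)\\
={}&\dot A^i_t-B^i_t\Big(r^ic^iA^i_t-\sum_j\bG_{i,j}c^jp^j_t\Big).
\end{align*}
Hence~\eqref{eq:fbode} holds if and only if $p$ is constant and
\[
\bar X^i_t=\bar x^i_0-tc^ip^i,\qquad p^i=-\delta^i+2\kappa^i(\bL\bar X_T)^i .
\]
Since $Tc^i=\theta^i/2$, eliminating $p$ gives exactly~\eqref{eq:linear} for $\bar X_T$. So there is one and only one solution, namely $\bar X^i_t=\bar x^i_0+\eta^ia^it$ and $p^i=-2\gamma^ia^i/\eta^i$. The expression in large parentheses in~\eqref{eq:feedback} then equals
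\[
p^i+B^i_tr^i(\hat X^i_t-\bar X^i_t)=-\frac{2\gamma^ia^i}{\eta^i}+2\gamma^i\kappa^ir^iN^i_t,
\]
so~\eqref{eq:feedback} agrees with~\eqref{eq:explicit}.
\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:major}}

Up to terms that do not contain $\gamma^i$, the cost~\eqref{eq:majorcost} is the strictly convex quadratic
\[
\tau^i\gamma^i+\sum_j\bG_{i,j}(\gamma^i-\gamma^j)^2+\kappa_g(\gamma^i)^2 .
\]
It is minimized in $\gamma^i$ exactly when $\kappa_g\gamma^i+(\bL\bsgamma)^i=-\tau^i/2$. Solving for $\gamma^i$ gives the best response. The $M$ conditions together read $(\kappa_gI+\bL)\bsgamma=-\tau/2$. This matrix is invertible by Step~3 in the proof of Theorem~\ref{thm:main}, with $\lambda^i=1/\kappa_g$.
\hfill$\square$

\end{document}
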